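# Topologically robust chaos in zero-sum games — How trees of odd cycles force chaos in the antisymmetric Lotka-Volterra equation at high energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geiger, Knebel, and Frey found networks on which all strategies of a zero-sum game coexist under the antisymmetric Lotka-Volterra equation (ALVE), whatever the interaction strengths. We show that the topology of a network can also force chaos. Consider any network assembled from two or more directed cycles of odd length by attaching them, one at a time, at single nodes. A chain of rock-paper-scissors cycles is an example. For *every* choice of positive weights, the ALVE has positive topological entropy on every sufficiently high level of its conserved energy. At high energy there are also single orbits that come close, on a logarithmic scale, to all states of their level. The smallest example has five strategies, which is the minimum for chaotic coexistence. The proof reduces the ALVE to the motion of a token driven by timers. This motion is regular except when two timers expire together, and the cycles can then exchange energy in a controllable way.

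## 1 Introduction

*What can a network decide on its own?* In many population models one knows who beats whom, but not how strongly. Geiger, Knebel, and Frey [1] studied this situation for the antisymmetric Lotka-Volterra equation (ALVE), the replicator equation of symmetric zero-sum games [2]. They constructed *coexistence networks*, on which no choice of weights leads to an extinction. We ask whether a network can also dictate how the coexisting strategies move.

*Regular and chaotic coexistence.* The rock-paper-scissors game is periodic for all weights. Longer directed cycles with equal weights are integrable [3], as are several other families of networks [4, 5]. Chaos has been observed numerically in conservative Lotka-Volterra systems [6], in a two-population game [7], and on small networks with unit weights [5].

The closest rigorous work is that of Alishah, Duarte, and Peixe [8]. They derived a piecewise linear limit of the dynamics near the edges of the simplex and used its hyperbolic orbits to obtain horseshoes for individual payoff matrices. To our knowledge, no network was known to be chaotic for all weights.

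*This work: chaos for all weights.* We prove that every tree-like assembly of at least two directed odd cycles has this property at high energy. We also prove that suitable orbits cross the whole energy level. There are no exceptional weights, and the number of strategies is arbitrary.

*The mechanism.* The logarithmic rescaling that we use is that of [8]. On our networks, however, the motion along edges has no hyperbolic orbits. Chaos arises when two strategies invade a third at almost the same moment and divide its mass. We string such events together, in the spirit of the collision chains of celestial mechanics [9]. The remaining directions are kept under control by a covering argument of the kind used for blenders [10].

*Organization of this manuscript.* Section 2 states the results, and Section 3 introduces the token model. Section 4 derives the results from three propositions, which are proved in the Supplementary Material. Applications follow in Section 5 and a summary in Section 6.

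## 2 Long-time dynamics of the ALVE on odd cacti

### 2.1 Definition of the ALVE and odd cacti

*The ALVE.* For an antisymmetric $S\times S$ matrix $A$, the ALVE is

$$\dot x_i=x_i\,(Ax)_i,\qquad x_i>0,\quad \sum_i x_i=1. \tag{1}$$

Its network has a link $i\to j$ of weight $w_{ij}=a_{ji}$ whenever $a_{ji}>0$.

*Odd cacti.* An *odd cactus* is built from a directed cycle of odd length by repeatedly attaching a new directed odd cycle at one existing node. Two cycles are *adjacent* if they share a node.

Each directed odd cycle has a strictly positive kernel vector [1]. Scale these vectors to agree at shared nodes. Every row of $A$ is a sum of rows belonging to single cycles, so we obtain $p>0$ with $Ap=0$. We normalize $\sum_i p_i=1$. The kernel equation of a cycle $C$ says that

$$f_C=w_{ij}\,p_ip_j$$

is the same for all links $i\to j$ of $C$.

*Energy levels.* The *energy* $H(x)=-\sum_i p_i\log x_i$ is conserved. It equals the relative entropy of [1] up to a constant. The levels $M_E=\{H=E\}$ are compact subsets of the open simplex.

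### 2.2 Topologically robust chaos

In both theorems, the network is an odd cactus with at least two cycles, and the weights are arbitrary positive numbers.

**Theorem 1.** *There are $c,E_0>0$ such that, for every $E\ge E_0$, the topological entropy of the ALVE on $M_E$ is at least $c/E$.*

**Theorem 2.** *For every $\varepsilon>0$ there are $T,E_1>0$ such that every level $M_E$ with $E\ge E_1$ contains a solution $x(t)$ with the following property. For each $x'\in M_E$ there is a time $t\in[0,TE]$ with*

$$|\log x_i(t)-\log x_i'|\le\varepsilon E\quad\text{for all } i.$$

The logarithms range over intervals of length of order $E$, so this orbit is almost dense on the natural scale of the level.

*Scope of the results.* The constants depend on the weights. The assumption of two cycles is needed, because a single cycle with equal weights is integrable.

Two triangles sharing a node have five strategies, and fewer cannot suffice. For $S\le4$, an antisymmetric matrix with a positive kernel vector has rank at most two. Then $\log x$ moves in a plane along a level curve of the strictly convex function $\sum_i x_i$, and the motion is periodic or stationary.

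## 3 High-energy dynamics and the token model

*Overview of this section.* At high energy, nearly all mass usually sits on one node. We describe its motion by a combinatorial model.

### 3.1 Depths and local times

For a large parameter $L$ and rescaled time $u=t/L$, define the *depth* and the *local time* of node $i$ by

$$z_i(u)=-\frac{p_i}{L}\log x_i(Lu),\qquad \tau_i(u)=\frac1{p_i}\int_0^u x_i(Lu')\,du'. \tag{2}$$

Then $\sum_i z_i=E/L$, and the ALVE gives the exact identity

$$z_i(u)-z_i(0)=\sum_{C\ni i}f_C\,[\tau_{i^+}(u)-\tau_{i^-}(u)]. \tag{3}$$

Here $i^+$ and $i^-$ are the successor and predecessor of $i$ on $C$.

### 3.2 Timers and rings

*Rules of the model.* A cycle $C$ of length $n_C$ carries a cyclic list of $N_C=n_C-2$ positive numbers, its *durations*. One of them is current. The cycle also has a timer, which runs from zero to the current duration.

A token sits on one node $v$. While it is there, $\tau_v$ grows at rate $1/p_v$, and the timers of all cycles through $v$ grow with $\tau_v$. All other timers are frozen. When the timer of $C$ reaches the current duration, $C$ *rings*. The token then moves one link along $C$, the timer is reset, and the next duration becomes current. A *stay* is a time interval that the token spends on one node.

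*Depths of a state.* Number the nodes of $C$ along the cycle, starting with the node nearest to the token. Let $e$ be the timer and $q_0,\dots,q_{N_C-1}$ the durations, starting with the current one. The cycle contributes

$$f_C\,(0,\ q_0-e,\ q_1,\dots,q_{N_C-1},\ e) \tag{4}$$

to the depths of its nodes. The sum $z$ of these contributions is continuous at rings and satisfies (3). The total $\sum_i z_i$ is the sum of all durations, each weighted by its $f_C$.

A state is *regular* if every timer lies strictly between zero and the current duration. Each node other than $v$ then receives a nonzero contribution from exactly one cycle. Regular states therefore correspond bijectively to vectors $z\ge0$ with exactly one zero entry, and we identify the two.

*Ring times.* Let $t_{C,v}(m)$ be the value of $\tau_v$ at the $m$th ring of $C$ at $v$. Successive differences of these times are durations of $C$. Between two rings at the same node, the list advances by $n_C\equiv2\pmod{N_C}$ places. Since $N_C$ is odd, any $N_C$ successive differences use each entry once. Hence

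$$t_{C,v}(m+N_C)=t_{C,v}(m)+Q_C, \tag{5}$$

where $Q_C$ is the sum of the list.

### 3.3 Ties and exchanges

*Ties.* The *branch* of $C$ at $v$ is the component of the network without $v$ that contains the rest of $C$. After $C$ rings at $v$, the token makes a finite *excursion* through this branch and returns to $v$.

A *tie* is an event in which exactly two cycles $C,C'$ ring together at $v$, and neither of their excursions contains simultaneous rings. We write $a,a'$ for the successors and $b,b'$ for the predecessors of $v$ on $C,C'$. The branches are $B,B'$.

A *tie state* is a regular state whose next ring is a tie. For given $C,C'$, these states form an open subset of the *tie space* $\{z_v=0,\ \mu=0\}$, where

$$\mu=z_{a'}/f_{C'}-z_a/f_C$$

is the *mismatch* between the two ring times.

*Exchanges.* At a tie, the token splits into two tokens of masses $s$ and $1-s$, which make the two excursions concurrently. A token of mass $s$ on node $i$ advances $\tau_i$ at rate $s/p_i$.

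We choose a number $\delta$, the *exchange*. The list entry that $C$ uses at $b$ is increased by $\delta/f_C$ from that use onward. The entry that $C'$ uses at $b'$ is decreased by $\delta/f_{C'}$. As the ring number $m$ of the tie runs through the residues modulo $N_C$, the affected entry runs through the whole list of $C$.

The tokens must return together, and they merge at $v$. This fixes the *share*

$$s=\frac{\Theta}{\Theta+\Theta'},\qquad \Theta=\sum_{i\in B}p_i\,\Delta\tau_i,\quad \Theta'=\sum_{i\in B'}p_i\,\Delta\tau_i, \tag{6}$$

where $\Delta\tau_i$ is the increase during the excursion. Depths during the passage are defined by (3). After the merge, (4) holds with the new lists, because the extra contributions $-\delta$ and $+\delta$ to $z_v$ cancel.

We call $\delta$ *admissible* if three conditions hold:

- Only the two last stays change in local time, and both remain positive.
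- No further cycle becomes due by the end of these stays.
- The depth $z_v$ is positive between split and merge.

All small $\delta$ are admissible, uniformly over compact sets of tie states. For the third condition, note that both contributions to $z_v$ remain positive until both tokens have begun their last stays. From then on $z_v$ decreases strictly to zero. By (6), $ds/d\delta>0$.

*Steps and chains.* A *step* starts at a tie state $\xi$ and passes the tie with an admissible exchange. The next simultaneous rings must again form a tie, and the step ends at a time $T$ in a tie state $\xi'$ just before it.

For nearby data, let $\Phi(\xi,s)$ be the depth vector at the same time $T$. The step is *transversal* if the mismatch of the second tie has nonzero derivative with respect to $s$. A *chain* is a finite sequence of consecutive transversal steps.

## 4 From the token model to chaos

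### 4.1 Three propositions

*Coordinates near a tie.* The function

$$h(s)=\frac{p_a}{f_C}\log s-\frac{p_{a'}}{f_{C'}}\log(1-s)$$

is a diffeomorphism from $(0,1)$ to $\mathbb R$. Let $X_L(\xi,s)$ be the point of the simplex with $z_j=\xi_j$ for $j\ne v,a'$ and with $L\mu=h(s)$.

A *$\rho$-curve at $\xi$* is a curve $s\mapsto X_L(g(s),s)$ on $[\rho,1-\rho]$, where $g$ is a $C^1$ map into the tie space with $|g-\xi|\le\rho$ and $|dg/ds|\le\rho$.

**Proposition 3 (shadowing).** *Given a chain from $\xi$ to $\xi'$ and $\rho_1>0$, there is $\rho>0$ such that the following holds for every small $\rho_2>0$ and all sufficiently large $L$. Every $\rho$-curve at $\xi$ contains an arc whose orbits follow the depths of the chain within $\rho_1$. The parameters of this arc lie within $\rho_1$ of the first share of the chain. At the end of the chain, its image is a curve $X_L(\tilde g(s),s)$ on $[\rho_2,1-\rho_2]$ with*

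$$|\tilde g-\xi'|\le\rho_1,\qquad |d\tilde g/ds|\le\rho_2 .$$

**Proposition 4 (return).** *There are $Z>0$ and a nonempty compact set $K$ of tie states, lying in the slice $\sum_i z_i=Z$ of one tie space, with the following property. From every $\xi\in K$, two chains with different first exchanges lead to the interior of $K$ relative to that slice.*

**Proposition 5 (transport).** *For any finite set of regular states with $\sum_i z_i=1$, there are chains of the same total depth that pass arbitrarily close to all of them.*

*Example of two triangles.* Here each list has one entry, $q$ or $q'$, and $f_Cq+f_{C'}q'=Z$. Suppose that an exchange produces $q/q'=m'/m$ in lowest terms. The next tie then occurs after $m$ rings of $C$ and $m'$ rings of $C'$. Its mismatch $m'q'-mq$ has nonzero derivative in $\delta$. Every nearby rational ratio thus gives a transversal step, and the orbit can choose a new ratio at each tie.

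### 4.2 Proof of the theorems

*Curves on an energy level.* If $\sum_i\xi_i=Z$ and $L$ is large, then $M_{LZ}$ contains a $\rho$-curve at $\xi$. Indeed, take $g(s)=\lambda(s)\xi$ and solve $\sum_i z_i=Z$. This gives $\lambda=1+O(1/L)$ in $C^1$.

*Proof of Theorem 1.* For each $\xi\in K$, apply Proposition 3 to its two chains. Choose $\rho_1$ less than a third of the difference of their first shares. Also make it so small that the $2\rho_1$-neighborhoods of their endpoints in the slice lie in $K$. This gives a radius $\rho(\xi)$.

Cover $K$ by finitely many balls with centers $\xi_j$ and radii $\rho(\xi_j)/2$, and take $\rho_2\le\min_j\rho(\xi_j)/4$. Set $L=E/Z$. Call a curve in $M_E$ *good* if it is a $\rho(\xi_j)$-curve at some $\xi_j$.

For large $L$, every good curve contains two arcs as in Proposition 3. Their images lie in $M_E$, so $\sum_i\tilde g_i=Z+O(1/L)$. Thus $\tilde g(1/2)$ is within $O(1/L)$ of $K$, and each image contains a good curve. It is reached within a time $LT_{\max}$, where $T_{\max}$ bounds the lengths of the finitely many chains in use.

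The two arcs are a fixed positive distance apart in logarithmic coordinates, because $h(s)=L\mu$ is a fixed linear function of $\log x$. Iterating $n$ times gives $2^n$ orbits. Any two of them are separated by this distance at some time before $nLT_{\max}$. The entropy is therefore at least $Z\log 2/(ET_{\max})$. ∎

*Proof of Theorem 2.* Take $L=E$. Every point of $M_E$ has a coordinate $x_i\ge1/S$, so its depth vector lies within $O(1/E)$ of the boundary of $\{z\ge0,\ \sum_i z_i=1\}$. Regular states are dense in this boundary. Apply Proposition 5 to a sufficiently fine finite net of them, and then apply Proposition 3 to a curve in $M_E$. ∎

## 5 Applications of topologically robust chaos

*Chains of rock-paper-scissors cycles.* The open chains of [11], whose average mass distribution shows a topological phase transition, are odd cacti. Every such chain of at least two triangles is chaotic at high energy. This holds on both sides of the transition, at the transition, and under arbitrary disorder in the rates.

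*No hidden polynomial conservation laws.* Integrability of the networks in [4, 5] is established through additional conserved quantities, often polynomial ones. On an odd cactus with at least two cycles, *every conserved homogeneous polynomial is a polynomial in $\sum_i x_i$ and the monomials of the form $x^{\lambda p}$.*

To prove this, let $P\ne0$ be such a polynomial. Let $F(z)$ be the minimum of $\sum_i k_iz_i/p_i$ over its monomials $x^k$. On a facet $z_v=0$, distinct monomials give distinct functions. Near almost every boundary point one monomial therefore dominates, and $-E^{-1}\log|P|\to F$. By Theorem 2, $F$ equals a constant $\lambda$ on the boundary.

Evaluation at the vertices gives $\min k_i=\lambda p_i$ for each $i$. Hence $P=x^{\lambda p}P_1$, where $P_1$ is a conserved polynomial with $F=0$. So $P_1$ contains a pure power $x_v^d$. Remove it by subtracting a multiple of $(\sum_i x_i)^d$. The remainder is zero or has $\lambda>0$, and induction on the degree completes the proof.

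*Chaotic motifs in arbitrary networks.* Faces of the simplex are invariant. A network with an induced odd cactus of at least two cycles therefore has positive entropy on the corresponding face, for all weights. A uniformly random network contains two triangles sharing a node as an induced subnetwork with probability tending to one as $S\to\infty$. This observation concerns the face and makes no claim about the interior.

## 6 Summary and conclusion

*Summary.* On an odd cactus with at least two cycles, the directions of the links alone guarantee chaos and transport across the whole level at high energy. The weights affect only the constants.

*Outlook.* We have not treated low energies or shown that the chaotic orbits fill a set of positive volume. It also remains open which other coexistence networks are chaotic for all weights. Networks with a cut node are natural candidates, because the exchange mechanism rests on two branches that meet at one node.

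---

# Supplementary Material

## S1 Proof of the shadowing proposition

### S1.a Convergence to the token model

*Statement.* Fix a step of length $T$, and let $(\xi,s)$ vary in a small neighborhood of its initial data. As $L\to\infty$, the depths of the solution starting at $X_L(\xi,s)$ converge uniformly to those of the token model. At $u=T$ they converge to $\Phi$ in $C^1$.

*Part (i): uniform convergence.* The functions $z$ and $\tau$ are Lipschitz, uniformly in $L$. It suffices to identify their subsequential limits along convergent sequences of data. Any limit satisfies (3), $z\ge0$, and $\sum_i p_i\tau_i=u$. Each $\tau_i$ is nondecreasing. It is constant wherever $z_i>0$, because $x_i$ is exponentially small there.

While only one depth vanishes, these properties force the motion of the token model. Suppose the token moves along a link $i\to j$ of a cycle $D$. Only $z_i$ and $z_j$ vanish at that moment, so for a short time afterward $z_j=-f_D\Delta\tau_i$. Since $z_j\ge0$, only $\tau_j$ can grow, and $z_i$ becomes positive.

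At the split, the same argument shows that $\tau_v$ stops and $z_v$ becomes positive. The terms containing $x_v$ cancel in the derivative of

$$L\mu=\frac{p_a}{f_C}\log x_a-\frac{p_{a'}}{f_{C'}}\log x_{a'} .$$

Shortly after the split we therefore have $L\mu=h(s)$ and $x_a+x_{a'}=1$, up to exponentially small errors. Hence $x_a\to s$.

While $z_v>0$, the total masses $x_B$ and $x_{B'}$ of the branches change only by exponentially small amounts. The preceding argument thus applies within each branch, at speeds $s$ and $1-s$.

Just after the merge, $z_v=-f_C\Delta\tau_b-f_{C'}\Delta\tau_{b'}$, so only $\tau_v$ can grow. The limit is therefore the token motion.

*Part (ii): derivatives grow subexponentially.* A derivative $\eta$ of $\log x$ with respect to the data is initially $O(L)$. It solves $\dot\eta=A\,\mathrm{diag}(x)\,\eta$.

Away from the finitely many rings, $x$ converges to a constant vector $x^*$ supported on one node or on two nonadjacent nodes. Then $(A\,\mathrm{diag}\,x^*)^2=0$, so this matrix is arbitrarily small in a suitable norm. Gronwall's inequality on these intervals, and on arbitrarily short rescaled intervals around the rings, gives $|\eta|\le e^{o(L)}$.

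Call a function of $(\xi,s)$ *negligible* if it is $O(e^{-cL})$ in $C^1$ for some $c>0$. Since $\partial x_i=x_i\eta_i$, the coordinate $x_i$ is negligible on compact time intervals where its limiting depth is positive. The exponentially small errors of part (i) are therefore negligible as well.

*Part (iii): equations for the stays.* Enclose each stay $\alpha$, at node $i(\alpha)$, in a slightly larger fixed subinterval of $[0,T]$. Let $\Delta_\alpha$ be the increase of $\tau_{i(\alpha)}$ over this interval along the true solution. Outside these intervals, the local times change negligibly.

At the midpoint of a stay at $i$, the coordinate $x_i$ equals $1$, $s$, or $1-s$ up to a negligible error. Hence $z_i=O(1/L)$ in $C^1$ there. By (3),

$$\xi_i+\sum_{\alpha'}\pm f_{D(\alpha')}\,\Delta_{\alpha'}=O(1/L)\quad\text{in }C^1. \tag{S1}$$

The sum runs over the earlier stays at neighbors of $i$. Here $D(\alpha')$ is the cycle containing the connecting link, and the signs are those of (3). The total time gives

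$$\sum_\alpha p_{i(\alpha)}\Delta_\alpha=T+\text{negligible}. \tag{S2}$$

*Part (iv): synchronization of the tokens.* Form $\Theta,\Theta'$ as in (6) from the $\Delta_\alpha$ of the two excursions. We claim that

$$(1-s)\Theta-s\Theta'=O(1/L)\quad\text{in }C^1. \tag{S3}$$

Up to a negligible error, $L$ times the left side is $\int[(1-s)x_B-sx_{B'}]\,dt$, taken between the midpoints of the stays at $v$ before and after the passage. The integrand is negligible from shortly after the split until shortly before the merge.

During the merge, only $x_b,x_{b'},x_v$ are not negligible. Put $\beta=w_{bv}$ and $\beta'=w_{b'v}$, and define $\lambda(t)$ by $x_b=se^{-\beta\lambda}$. Up to negligible errors,

$$x_{b'}=(1-s)e^{-\beta'\lambda},\qquad \dot\lambda=x_v=1-se^{-\beta\lambda}-(1-s)e^{-\beta'\lambda}.$$

The variable $\lambda$ runs from a negligible value to a value of order $L$. Up to a negligible error, the merge therefore contributes

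$$\int_0^\infty\frac{s(1-s)\,(e^{-\beta\lambda}-e^{-\beta'\lambda})}{1-se^{-\beta\lambda}-(1-s)e^{-\beta'\lambda}}\,d\lambda .$$

The integrand extends smoothly across $\lambda=0$ and decays exponentially, together with its derivatives. The integral is thus a smooth function of $s$ independent of $L$. The split is the same calculation with time reversed. This proves (S3).

*Part (v): solving the equations.* Use (S2), (S3), and the equations (S1) of all stays except the initial one and the first one at $a'$. This is a square linear system for the $\Delta_\alpha$.

Each equation (S1) determines $\Delta_\alpha$ for the preceding stay in terms of earlier ones. The exception is the stay after the merge, whose equation determines $f_C\Delta_b+f_{C'}\Delta_{b'}$ for the last stays of the excursions. Equation (S3) supplies the independent combination $(1-s)p_b\Delta_b-sp_{b'}\Delta_{b'}$. Finally, (S2) determines the last stay.

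The system is therefore nonsingular, with coefficients smooth in $s$. The token model solves it with zero errors. Hence all $\Delta_\alpha$ converge in $C^1$, and by (3) so does $z(T)$. ∎

### S1.b Propagation of curves

Consider one transversal step with share $s_0$. Let $\tilde\mu$ and $\tilde h$ belong to its final tie. Choose a small interval $J$ around $s_0$ on which $\partial_s\tilde\mu(\Phi(\xi,s))\ne0$ and the token motion remains within $\rho_1/2$ of the step.

Let $\zeta(s)$ be the depth vector at time $T$ of the orbit starting on a given $\rho$-curve. By S1.a, $\zeta$ is $C^1$-close to $\Phi(\xi,\cdot)$ on $J$ when $\rho$ is small and $L$ is large. So $\tilde\mu\circ\zeta$ has derivative bounded away from zero, and its range contains a fixed neighborhood of zero.

For $\tilde s\in[\rho_2,1-\rho_2]$, the equation $L\tilde\mu(\zeta(s))=\tilde h(\tilde s)$ therefore has a unique solution $s\in J$, with $ds/d\tilde s=O(1/L)$. The image of this arc has the form $X_L(\tilde g(\tilde s),\tilde s)$, with $|\tilde g-\xi'|\le\rho_1$ and $|d\tilde g/d\tilde s|=O(1/L)$.

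For a chain, choose the radii successively from the last step to the first. ∎

## S2 Proof of the return proposition

*Structure of the proof.* When all durations are close to one, each cycle behaves like a slow particle on a circle. We let one particle run at a time and pass its momentum through the network. This operation removes the errors in all durations and positions.

### S2.a Set-up of the proof

*Sites and lists.* Fix adjacent cycles $R,R'$ with common node $v_0$, and a spanning tree of the adjacency graph with root $R$. Choose distinct *sites* $o_C\in\mathbb R/\mathbb Z$ for the cycles $C\ne R$, with $o_{R'}=0$.

Write the durations as $q=1+\epsilon y$. Give every cycle a *rest list* of $y$-values with sum zero. We call $C$ *loaded* at an entry if that entry exceeds its rest value by $1/f_C$ and the others have their rest values.

For small generic rest lists, there is $\gamma>0$ with the following property. Suppose that $C$ is loaded and an adjacent cycle $D$ is at rest, both up to an error $\gamma$ per entry. Then, at their common node,

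$$\big|[t_C(m+l)-t_C(m)]-[t_D(m'+l)-t_D(m')]\big|\ge\gamma\epsilon l \tag{S4}$$

for all $m,m'$ and $l\ge1$.

Indeed, consider first exact lists. If the $l$ differences of $C$ include the loaded entry, they include it at least $l/(2N_C)$ times, and it outweighs the bounded partial sums of the rest lists. Otherwise $l<N_C$, and we only need finitely many nontrivial linear forms in the rest lists to be nonzero. Decreasing $\gamma$ accommodates the errors.

*Phases.* In a given state, let $r_{C,v}$ be the local time at $v$ remaining until $C$ next rings there, in the absence of exchanges. Attaching the cycles one at a time shows that there are *phases* $\theta_C\in\mathbb R/\mathbb Z$ with

$$\theta_C-\theta_D\equiv r_{C,v}-r_{D,v}\pmod 1$$

whenever $C,D$ share $v$. They are unique up to a common shift.

*The set $K$.* Choose small constants $\kappa\gg\eta\gg\epsilon$, in this order, and put $Z=\sum_C f_CN_C+\epsilon$. Let $K$ consist of the states with token at $v_0$ and $\sum_i z_i=Z$ that satisfy three conditions:

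1. $r_{R,v_0}=r_{R',v_0}\in[\kappa,2\kappa]$.
2. Up to cyclic relabeling and an error $\eta$ per $y$-entry, $R$ is loaded at its first entry and all other cycles are at rest.
3. For $C\ne R$, the difference $\theta_C-\theta_{R'}$ is within $\eta$ of $o_C$.

All adjacent pairs except $R,R'$ have well separated phases. It follows that the timers are bounded away from their endpoints, that $R,R'$ ring first, and that their excursions contain no simultaneous rings. Thus $K$ is a compact set of tie states. States that satisfy the inequalities strictly lie in its relative interior.

### S2.b Elementary moves

*Particles.* We follow $O(1/\epsilon)$ rings and make a bounded number of exchanges of size $O(\epsilon)$. The constants in all $O$-terms are independent of $\eta$ and $\epsilon$.

The ring counts $m$ of all cycles at all nodes then agree up to $O(1)$, so $\sigma=\epsilon m$ serves as a common slow time. By (5), up to errors $O(\epsilon)$, each phase $\theta_C$ moves like a particle whose velocity in $\sigma$ is the mean of its $y$-list. Adjacent cycles can ring together only when their particles are within $O(\epsilon)$ of each other.

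We maintain the following situation, with errors $O(\eta)$. One cycle, the *runner*, is loaded. All others rest at distinct sites.

*From one meeting to the next.* Suppose that we are at a tie and have selected an exchange after which one of its two cycles, $C$, is the runner. Let $D$ be the next adjacent cycle whose particle it meets. This takes a slow time bounded above and below.

Choose ring numbers $m,m'$ of $C,D$ at their common node within $O(1)$ of the meeting. The meeting fixes $m-m'$, while $m$ can be taken in any residue class modulo $N_CN_D$. The mismatch of these rings is $O(\epsilon)$.

The mismatch is affine in the exchange, with slope of order $1/\epsilon$, because the altered entry of $C$ is used that many times. If $D$ also took part in the exchange, its contribution to the slope has the same sign. A correction of the exchange by $O(\epsilon^2)$ therefore makes the mismatch zero.

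By (S4), no other rings coincide near the departure or near the arrival. All remaining pairs are well separated. We have obtained a transversal step. The gaps between rings in the new excursions are bounded below, so exchanges of size $O(\epsilon)$ are again admissible.

*Passing and handing over.* At a meeting, the runner may *pass*, with exchange $O(\epsilon^2)$. It may instead *hand over* its load. The exchange then resets its loaded entry to the rest value, up to $O(\epsilon)$ in $y$, and $D$ becomes the runner.

We can prescribe the entry of $D$ that receives the load. The affected entries are determined by $m\bmod N_C$ and $m'\bmod N_D$, and each extra lap of the runner changes $m-m'$ by one. A bounded number of laps thus gives any desired pair of entries.

Handovers are made only along the spanning tree. When the load moves to a child, the parent waits at the child's site. When the load returns, the child stops there again. The resting particles therefore occupy distinct sites, as required.

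### S2.c Return to the interior

Start at any $\xi\in K$, with $\theta_{R'}=0$, and let $R$ pass.

*Resetting the lists.* Move the load along a closed walk in the tree so that it visits every entry of every list and ends at the first entry of $R$. Each departure resets an entry. All entries except the final one now have their rest values up to $O(\epsilon)$. Conservation of $\sum_i z_i$ gives the final entry its loaded value to the same accuracy. Each particle $C\ne R$ lies within $O(\eta)$ of $o_C$.

*Resetting the positions.* For each $D\ne R$ in turn, bring the load to its parent $C$. Hand it over to $D$, but leave $C$ a small part, so that $C$ has velocity $\nu$. The velocity $V$ of $D$ then satisfies $f_CN_C\nu+f_DN_DV=1+O(\epsilon)$.

Let $D$ make $N_C$ laps relative to $C$ and return the load to the same entry of $C$. Then $D$ stops at its previous position displaced by

$$\frac{N_C\,\nu}{V-\nu}+O(\epsilon).$$

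A choice $\nu=O(\eta)$ places it at $o_D+O(\epsilon)$. Carry the load back to $R$. All lists, and the positions of the other non-root particles, have changed by only $O(\epsilon)$.

*Conclusion.* Let $R$ run to a tie with $R'$, and stop when $r_{R,v_0}=3\kappa/2$. Conditions 2 and 3 now hold with errors $O(\epsilon)\ll\eta$, so the final state is interior to $K$.

In the first step we could have increased both ring numbers by $N_CN_D$. By (S4), this gives a different first exchange. Completing both choices as above yields the two required chains. ∎

## S3 Proof of the transport proposition

### S3.a Schedules and generic states

*Schedules.* Number the rings so that the node and the ring number determine the list entry used. Extend the ring times to all $m\in\mathbb Z$ by (5). We call this family, up to shifts of the local times, the *schedule* of a state.

A schedule is determined by its durations and by real offsets $\theta_C$, taken up to a common shift, with $t_{C,v}(0)-t_{D,v}(0)=\theta_C-\theta_D$. These are linear coordinates, and every mismatch is an integer linear form in them.

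An exchange at a tie $\mu$ replaces the schedule $\omega$ by $\omega+\delta\mathbf e$. The vector $\mathbf e\in\ker\mu$ depends only on the two cycles and their ring numbers. Its coordinates lie in the countable field $\mathbb F$ generated by the $f_C$.

A schedule, the position $v$ of the token, and the value of $\tau_v$ determine the state. They first determine the timers and current entries of the cycles through $v$. For another node $i$ of such a cycle $C$, the value of $\tau_i$ is the last ring time of $C$ at $i$. This determines the other cycles through $i$, and so on. The reconstruction is continuous near regular states.

*Density at fixed durations.* Suppose that the numbers $1/Q_C$ are rationally independent and that no further rings coincide. Shifting the ring numbers of $C$ by $N_C$ changes $\theta_C$ by $Q_C$. By Kronecker's theorem, arbitrarily late shifts bring the offsets as close as desired to any prescribed values, up to a common shift. The motion therefore passes arbitrarily close, arbitrarily late, to every regular state with the same lists.

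*Generic ties.* Call a tie state *generic* if no nonzero homogeneous polynomial on $\ker\mu$ with coefficients in $\mathbb F$ vanishes on the whole line $\omega+\mathbb R\mathbf e$. Such states exist with $\sum_i z_i=1$: choose algebraically independent coordinates and rescale.

At a generic tie, for all but countably many $\delta_0$, no such polynomial vanishes at $\omega+\delta_0\mathbf e$. For these exchanges there are no further simultaneous rings. Moreover, both the durations and the numbers $1/Q_C$ are rationally independent.

### S3.b Reaching a prescribed tie

*Statement.* Start at a generic tie $\mu$, and choose an admissible $\delta_0$ as above. Let $\zeta$ be a tie state with the resulting lists, for a pair of cycles that shares at least one cycle with the first pair. Then a chain leads to a generic tie state arbitrarily close to $\zeta$. Its first exchange is arbitrarily close to $\delta_0$, and its other exchanges are zero. The chain can be made arbitrarily long.

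*Construction.* With exchange $\delta_0$, the motion comes within $\epsilon$ of $\zeta$ after an arbitrarily large number $m$ of rings. The corresponding mismatch $\mu'$ is $O(\epsilon)$. As in S2.b, its slope $\mu'(\mathbf e)$ is of order $m$. Changing the exchange by $O(\epsilon/m)$ makes $\mu'$ vanish and moves all intervening ring times by $O(\epsilon)$. Let $\omega'$ be the resulting schedule.

No nonzero homogeneous polynomial over $\mathbb F$ on $\ker\mu\cap\ker\mu'$ vanishes at $\omega'$. Otherwise, its composition with the projection along $\mathbf e$ would vanish on the original line. In particular, every mismatch that vanishes at $\omega'$ is a linear combination of $\mu$ and $\mu'$.

*Case (i): the pairs differ.* Let them be $C,D$ and $C,D'$. Comparing offset coefficients shows that a further mismatch in this span would belong to $D,D'$, with all three cycles meeting at one node. Up to sign, it would be the combination of $\mu,\mu'$ that eliminates $\theta_C$. That combination still contains durations of $C$, because the ring numbers of $C$ in $\mu$ and $\mu'$ differ. This is impossible, so we have a single transversal step.

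*Case (ii): the pairs agree.* Every vanishing mismatch belongs to this same pair. Two such ties a bounded number of rings apart would give a bounded integer relation among the durations. There is no such relation at $\delta_0$, and hence none sufficiently near it. The intermediate ties are therefore far apart. Passing each with exchange zero gives a chain of transversal steps.

*The final tie is generic.* Let $\mathbf e'$ be its exchange direction. Counting uses of the altered entries backward in time shows that $\mu(\mathbf e')$ is of order $m$, and so is nonzero.

Suppose that a homogeneous polynomial $P$ on $\ker\mu'$ over $\mathbb F$ vanishes on $\omega'+\mathbb R\mathbf e'$. Expand $P(\,\cdot+\delta\mathbf e')$ in powers of $\delta$. The coefficients are homogeneous polynomials on $\ker\mu\cap\ker\mu'$ that vanish at $\omega'$, so they are zero. Since $\mu(\mathbf e')\ne0$, it follows that $P=0$. This proves the statement.

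### S3.c Crossing the energy level

The durations of states with $\sum_i z_i=1$ form an open simplex. Fix a generic initial tie state. Choose a compact convex subset of this simplex that contains the initial durations and those of all target states in its interior.

For any durations, any adjacent pair, and any entry of each of its two lists, there is a tie state whose exchange affects these entries. To obtain one, make the two remaining times small and equal, and choose the other timers generically. By compactness there is $\delta_*>0$ such that, throughout the chosen subset, these tie states can be taken to have neighborhoods in which all exchanges $|\delta|\le\delta_*$ are admissible.

By S3.b, we can move between any two adjacent pairs using arbitrarily small exchanges. At the chosen pair, we can make an exchange between prescribed entries that is arbitrarily close to any value in $(-\delta_*,\delta_*)$.

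The adjacency graph is connected, so these transfers span all directions in the simplex of durations. Finitely many small transfers thus follow a line segment to within any desired accuracy of the durations of a target state. We then choose the next tie so late that, by S3.a, the motion first passes close to the target. Repeating this for each target proves Proposition 5. ∎
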